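# Tropical Group Testing with Bounded Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tropical group testing, a pooled PCR test reports the smallest Ct value in the pool, and a specimen may be delayed by some cycles. Wang, Gabrys, and Vardy showed that delays allow two infected persons among $N$ to be diagnosed with about $\log_2N$ nonadaptive tests, half of what binary tests need. The delays in their codes grow with $N$, whereas a PCR run has a fixed length. We ask how many tests are needed when no delay exceeds $\ell$. The answer is $\log_2N+(\log_2N)/m^{1-o(1)}$, where $m=\min(\ell,\log_2N)$ and $o(1)\to0$ as $m\to\infty$. In particular, a constant delay achieves any rate below $1$. We also show that delay $(2+o(1))\log_2^2N$ comes within three tests of the best code with unlimited delay. Finally, if a bounded number of suspects may be retested individually, the capacity is exactly $\log_2(2-1/(\ell+2))$ for every $\ell\ge1$.

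## I. Introduction

A PCR test reports more than positive or negative. It reports a cycle threshold (Ct) value, which measures the viral load on a logarithmic scale. On this scale a heavily infected specimen *masks* a lightly infected one in the same tube. Wang, Gabrys, and Vardy [1] therefore modeled pooling by a minimum. They also proposed *delaying* specimens, which adds chosen integers to their Ct values.

Delays have a striking effect when there are two patients. Binary group testing needs at least $2\log_2N-O(1)$ tests, but tropical group testing needs only $(1+o(1))\log_2N$, so the second patient is almost free. The codes in [1, Sec. V] pay for this with long delays. One uses $\log_2N+1.5\log_2\log_2N+O(1)$ tests and delay linear in $N$. The other uses $1.01\log_2N$ tests and delay about $3\log_2N/\log_2\log_2N$.

A PCR machine, however, does not run longer because the population is larger. Does the second patient stay almost free when the delay is capped? And how many tests does a given cap cost?

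### A. Contributions of this paper

Logarithms are in base $2$. Let $T(N,\ell)$ be the least number of nonadaptive tests that diagnose up to two patients among $N$ persons within maximum delay $\ell$.

- Every code satisfies $N\le2T\,(2-\frac1{\ell+2})^T$ (Theorem 7). So no fixed delay achieves rate $1$.
- Our main result (Theorem 14) is that, when $m=\min(\ell,\log N)$ is large,
$$\frac{\log N}{12m}\le T(N,\ell)-\log N\le2^{O(\sqrt{\log m})}\cdot\frac{\log N}{m}.$$
  - The capacity at delay $\ell$ is thus $1-\ell^{-1+o(1)}$.
  - The $1.01\log N$ tests of [1] can be had with a delay independent of $N$.
  - With the delay that [1] uses for them, $\log N+(\log N)^{o(1)}$ tests suffice.
- With unlimited delay, the first code of [1] is optimal up to three tests. Its delay can be cut from linear in $N$ to $(2+o(1))\log^2N$ (Theorem 10).
- If the decoder may return a shortlist of boundedly many suspects, the capacity is exactly $\log(2-\frac1{\ell+2})$ for every $\ell\ge1$ (Theorem 17). A single cycle of delay raises it from at most $0.5$ to $\log(5/3)\approx0.737$.

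### B. Organization of this paper

Section II gives the model and earlier work. Section III lists the ways in which two diagnoses can be confused, and Section IV derives the converse bounds. Sections V, VI, and VII reduce the delay in three steps: to quadratic in the number of tests, to nearly linear, and to constant. Section VIII treats shortlists.

## II. Background and Problem Statement

### A. Tropical codes

A *schedule* within maximum delay $\ell$ is a matrix $S\in\{0,\dots,\ell,\infty\}^{T\times N}$ whose rows are tests and whose columns are persons. Throughout, $N\ge2$, and
$$q:=\ell+2$$
is the size of the alphabet. Write $\delta_Y(t)$ for the delay of person $Y$ in test $t$. We also write $Y$ for her *block* $\{t:\delta_Y(t)<\infty\}$.

Person $Y$ has a Ct value $x_Y\in\{0,1,2,\dots\}\cup\{\infty\}$, and she is a *patient* if it is finite. The result $\mathbf c=S\odot\mathbf x$ is given by
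$$c_t=\min_Y\,(\delta_Y(t)+x_Y).$$
An *explanation* of $\mathbf c$ is a vector $\mathbf x$ with at most two patients such that $S\odot\mathbf x=\mathbf c$.

**Definition 1** ([1]). $S$ is a *$(T,N,2)$-tropical code* if no result has two explanations.

### B. Earlier work

Kwan and Wang [2] constructed block designs that yield tropical codes for any number of patients, using the large delays of [1]. Paligadu, Johnson, and Aldridge [3] studied small-error recovery without delays. For zero-error recovery of two patients, the best constructions we know of are the two from [1] quoted above.

Without delays, the problem belongs to extremal set theory. The blocks must form a union-free family, and Coppersmith and Shearer [4] placed the best rate of such families between $0.3134$ and $0.4998$. Masking alone forces the family to be *cancellative*, meaning that $B\cup Y=B\cup Z$ implies $Y=Z$. Cancellative families have rate $\log(3/2)$, by the upper bound of Frankl and Füredi [5] and the construction of Tolhuizen [6]; see also [7]. Our converse extends the local counting of [5] to delays. It uses Lubell's random ordering [8] and the one-patient count of [1, App. A].

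Our constructions also borrow classical tools. Encoding a set by a product of polynomials goes back to Bose and Chowla [9] and is the basis of set reconciliation [10]. Carry-free digits, with their $2^{O(\sqrt{\log n})}$ loss, come from Behrend [11]. Covering a group by products of random elements is in the spirit of Erdős and Rényi [12]. The difficulty particular to the tropical model is that an unknown Ct value shifts all of a person's delays at once.

### C. Problem statement

**Definition 2** (Capacity). $T(N,\ell)$ is the least $T$ for which a $(T,N,2)$-tropical code within maximum delay $\ell$ exists. The *capacity* is
$$C(\ell):=\limsup_{N\to\infty}\frac{\log N}{T(N,\ell)}.$$

**Definition 3** (Shortlists). The *shortlist* of a result is the set of persons who are patients in at least one of its explanations. A rate $R$ is *achievable with shortlists* if there is an $M$ such that, for all large $T$, some $T\times\lceil2^{RT}\rceil$ schedule within maximum delay $\ell$ has all shortlists of size at most $M$. The supremum of these rates is $C_{\rm list}(\ell)$.

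Retesting the shortlist individually completes the diagnosis. Our goal is to estimate $T(N,\ell)$, $C(\ell)$, and $C_{\rm list}(\ell)$.

## III. Two Infections and Shifts

### A. A three-person non-example

Let the columns below belong to persons $B$, $Y$, and $Z$. Then
$$S=\begin{bmatrix}0&0&\infty\\0&\infty&0\\ \infty&3&0\\ \infty&5&2\end{bmatrix}
\quad\text{gives}\quad
S\odot\begin{bmatrix}0\\20\\ \infty\end{bmatrix}=\begin{bmatrix}0\\0\\23\\25\end{bmatrix}=S\odot\begin{bmatrix}0\\ \infty\\23\end{bmatrix}.$$
The heavy patient $B$ masks the first two tests. In the other two, the delays of $Y$ and $Z$ differ by a constant, which the unknown Ct value absorbs.

### B. Three conditions

For persons $Y,Z$ and an integer $s$, define
$$I_s(Y,Z):=\{t\in Y\cap Z:\delta_Y(t)-\delta_Z(t)=s\}.$$

**Lemma 4.** Consider the following conditions on a schedule.

- **(a)** No person's block is contained in another person's block.
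- **(b)** There are no distinct persons $B,Y,Z$ and integer $s$ with $Y\setminus B=Z\setminus B\subseteq I_s(Y,Z)$.
- **(c)** There are no distinct persons $A,B,Y,Z$ and integers $s_1,\dots,s_4$ with
$$A\cup B=Y\cup Z=I_{s_1}(A,Y)\cup I_{s_2}(A,Z)\cup I_{s_3}(B,Y)\cup I_{s_4}(B,Z).$$

Every $(T,N,2)$-tropical code satisfies (a) and (b). Every schedule that satisfies (a), (b), and (c) is a $(T,N,2)$-tropical code.

*Proof.* For necessity, set $x_B=0$. If $Y\subseteq B$, then $x_Y=\ell+1$ and $x_Y=\infty$ give the same result. If (b) fails, take $h>\ell+|s|$. A second patient $Y$ with $x_Y=h$ then gives the same result as a second patient $Z$ with $x_Z=h+s$.

For sufficiency, let $\mathbf x$ and $\mathbf x'$ explain $\mathbf c$. The positive tests are the union of the patients' blocks, and blocks are nonempty by (a). So if one vector has no patient, neither has the other. If one has a single patient, then by (a) the other has the same single patient, necessarily with the same Ct value.

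Now let both have two patients. Suppose the two pairs are disjoint. Each positive test attains its minimum at a patient of $\mathbf x$ and at a patient of $\mathbf x'$, and their two Ct values fix the difference of their delays in that test. This violates (c).

So the pairs are $\{B,Y\}$ and $\{B,Z\}$, possibly with $Y=Z$. At a test $t\in B\setminus Y$ we have $\delta_B(t)+x_B=c_t\le\delta_B(t)+x'_B$. By symmetry, $x_B=x'_B$. If $Y=Z$, the same argument gives $x_Y=x'_Y$, so $\mathbf x=\mathbf x'$. If $Y\ne Z$, the tests outside $B$ violate (b) with $s=x'_Z-x_Y$. ∎

## IV. Masking and Converse Bounds

Suppose that $B$ is heavily infected. Persons whose blocks lie inside $B$ and $d$ further tests must be told apart by those $d$ tests alone, so there are few of them. This section turns that local bound into a global one.

Call a schedule *$(d,K)$-thin* if, for every person $B$ and every set of tests $U\supseteq B$ with $|U\setminus B|\le d$, at most $K$ persons have their blocks inside $U$.

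**Lemma 5.** Let $d\ge0$. A $(T,N,2)$-tropical code within maximum delay $\ell$ is $(d,\,1+q^d-(q-1)^d)$-thin. A schedule within maximum delay $\ell$ whose shortlists have size at most $M$ is $(d,Mq^d)$-thin.

*Proof.* Put $E=U\setminus B$ and $e=|E|\le d$. Restrict to $E$ the columns of the persons $Y\ne B$ with $Y\subseteq U$.

In a tropical code, (a) says that no restriction is entirely infinite, and (b) says that no two differ by a constant. Subtracting from each restriction its minimum thus gives distinct words in $\{0,\dots,\ell,\infty\}^E$ that contain a $0$. There are $q^e-(q-1)^e\le q^d-(q-1)^d$ such words.

For shortlists, all $Y$ with the same restriction give the same result under $x_B=0$ and $x_Y=\ell+1$. There are at most $M-1$ of them, and $1+(M-1)q^d\le Mq^d$. ∎

**Lemma 6.** A $(d,K)$-thin schedule has
$$N\le K\binom{T+d}{\lfloor(T+d)/2\rfloor}\Big/\binom{T+d}{d}.$$

*Proof.* If some block has more than $T-d$ tests, take $U$ to be all tests to get $N\le K$.

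Otherwise, order the tests uniformly at random. Call $B$ *early* if her block lies within the first $|B|+d$ tests. If $B$ is an early person with a largest block, those $|B|+d$ tests contain every early block. So at most $K$ persons are early. A person with $|B|=w$ is early with probability
$$\binom{w+d}{d}\Big/\binom Tw=\binom{T+d}{d}\Big/\binom{T+d}{w+d}.$$
Take expectations, and bound the last denominator by the central binomial coefficient. ∎

Define
$$G(T):=\frac1T\binom{T}{\lfloor T/2\rfloor}.$$
Then $G(T)\le2^T/T^{3/2}$ and $G(T)=\Theta(2^T/T^{3/2})$.

**Theorem 7** (Converse). Every $(T,N,2)$-tropical code within maximum delay $\ell$ satisfies
$$N\le2G(T+1),\tag{1}$$
$$N\le\frac{4q}{T+1}\,G(T+2),\tag{2}$$
$$N\le2T\,(2-1/q)^T.\tag{3}$$
A schedule within maximum delay $\ell$ whose shortlists have size at most $M$ satisfies $N\le2MT(2-1/q)^T$.

*Proof.* Lemmas 5 and 6 give (1) with $d=1$, $K=2$. They give (2) with $d=2$, $K=2q$.

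Now take $d=\lfloor T/(2q-1)\rfloor$. Then $T+1-2q\le(2q-1)d\le T+1$, which is the condition for $d$ to be a mode of the binomial distribution with $T+d$ trials and success probability $1/(2q)$. Hence
$$\binom{T+d}{d}(2q)^{-d}\Bigl(1-\frac1{2q}\Bigr)^T\ge\frac1{T+d+1}\ge\frac1{2T}.$$
Lemma 6 with $K\le q^d$ gives
$$N\le q^d\,2^{T+d}\Big/\binom{T+d}{d}\le2T\cdot2^T\Bigl(1-\frac1{2q}\Bigr)^T,$$
which is (3). For shortlists, use $K=Mq^d$. ∎

For example, (3) shows that $1.01\log N$ tests require $\ell\ge72$ once $N$ is large.

## V. Quadratic Delay and Sharp Schedules

### A. A pairwise condition

Lemma 4 involves triples and quadruples of persons. A condition on pairs is enough.

**Definition 8.** A schedule is *sharp* if all its blocks have the same size and
$$|I_s(Y,Z)|<|Y\setminus Z|$$
for all distinct persons $Y,Z$ and all integers $s$.

**Lemma 9.** A sharp schedule satisfies (a), (b), and (c).

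*Proof.* Condition (a) holds because $|Y\setminus Z|>0$.

If (b) fails, then $Y\setminus Z\subseteq B\setminus Z$. Since $|B|=|Z|$,
$$|Y\setminus Z|\le|B\setminus Z|=|Z\setminus B|\le|I_s(Y,Z)|,$$
a contradiction.

If (c) fails, let $U=A\cup B=Y\cup Z$ and $\Delta=U\setminus(Y\cap Z)$. Equal block sizes give $|A\cap B|=|Y\cap Z|$. The sets $A\setminus Y$ and $A\setminus Z$ partition $A\cap\Delta$, and likewise for $B$. Therefore
$$\begin{aligned}|U|&<|A\setminus Y|+|A\setminus Z|+|B\setminus Y|+|B\setminus Z|\\&=|A\cap\Delta|+|B\cap\Delta|\le|\Delta|+|A\cap B|=|U|,\end{aligned}$$
again a contradiction. ∎

### B. Within three tests of optimal

Let $T_0$ be the least $T$ with $G(T)\ge N$, so that $T_0=\log N+1.5\log\log N+O(1)$. This is the number of tests used in [1, Sec. V-B].

**Theorem 10** (Two patients, fewest tests). Let $N\ge3$, and let $p$ be the least prime that is at least $T_0$. For every $\ell\ge2p^2$,
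$$T_0-3\le T(N,\ell)\le T_0.$$
Here $2p^2=(2+o(1))\log^2N$. Conversely, $T(N,\ell)\le T_0+O(1)$ requires $\ell=\Omega(\log N)$.

*Proof.* The ratio $G(j+2)/G(j)$ equals $4j/(j+3)$ for odd $j$ and $4j(j+1)/(j+2)^2$ for even $j$. It is at least $2$ for $j\ge3$. A code with $N\ge3$ has $T\ge2$, so (1) gives $N\le G(T+3)$, and hence $T\ge T_0-3$. The last claim follows from (2) and $N>G(T_0-1)$.

For the construction, let $T=T_0$ and number the tests $1,\dots,T$. Following Graham and Sloane [13], take as blocks $N$ sets of size $\lceil T/2\rceil$ whose elements have the same sum modulo $T$. They exist by the pigeonhole principle, and any two satisfy $d:=|Y\setminus Z|\ge2$. For $t\in Y$, put
$$f_Y(t):=\Bigl(\prod_{u\notin Y}(t-u)\Bigr)\bmod p,\qquad\delta_Y(t):=2p\,f_Y(t)+\bigl(t\,f_Y(t)\bmod p\bigr).$$
All delays are less than $2p^2$.

Let $t\in I_s(Y,Z)$. Then $s=2p\alpha+\beta$, where $\alpha=f_Y(t)-f_Z(t)$, $|\beta|<p$, and $\beta\equiv t\alpha\pmod p$. The integer $s$ determines $\alpha$ and $\beta$.

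If $\alpha\ne0$, then $0<|\alpha|<p$, so the congruence determines $t$. Thus $|I_s(Y,Z)|\le1<d$.

If $\alpha=0$, cancel the nonzero factor $\prod_{u\notin Y\cup Z}(t-u)$. This shows that $t$ is a root in $\mathbb F_p$ of
$$\prod_{u\in Z\setminus Y}(X-u)-\prod_{u\in Y\setminus Z}(X-u),$$
a nonzero polynomial of degree less than $d$. Again $|I_s(Y,Z)|<d$.

So the schedule is sharp, and Lemmas 9 and 4 apply. ∎

## VI. Nearly Linear Delay and Digits

In Theorem 10, one factor of $p$ in the delay identifies the block. The other only guards against the shift $s$. This section removes almost all of the second factor.

### A. A first attempt

Give each test $u$ an irreducible polynomial $p_u\in\mathbb F_2[X]$ of degree $a$, and represent a block by $P_Y:=\prod_{u\in Y}p_u$. Give each test $t$ also an irreducible modulus $Q_t$ of degree $a+2$.

Suppose that one polynomial $g$ generated the units modulo every $Q_t$, and let $\delta_Y(t)$ be the discrete logarithm of $P_Y$ modulo $Q_t$. Each $t\in I_s(Y,Z)$ would give
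$$P_{Y\setminus Z}\equiv g^sP_{Z\setminus Y}\pmod{Q_t}.$$
With $d=|Y\setminus Z|$, any $d$ moduli have total degree $ad+2d$, while the two products have degree $ad$. So $d$ congruences would force an equality of polynomials, provided that $g^{|s|}$ has degree below $2d$.

This fails because $s$ can be larger than the number of tests. The remedy is to use several generators with small exponents, and to store the exponents as the digits of the delay. Every shift then corresponds to a multiplier of low degree.

### B. The construction

The following lemma is proved in the Appendix.

**Lemma 11** (Common generators). Let $b,k,L$ be integers with $b\ge2$, $k\ge8$, $L\ge2$, and $L^k\ge2^{b+2}$. There are nonzero $g_1,\dots,g_k\in\mathbb F_2[X]$ of degree less than $b$ with the following property. For at least half of the irreducible polynomials $Q$ of degree $b$, every unit modulo $Q$ equals $\prod_jg_j^{e_j}$ for some integers $|e_j|<L$.

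**Proposition 12.** There is an absolute constant $c_1>0$ such that, with $\gamma(n):=2^{c_1\sqrt{\log n}}$, the following holds for all large $n$. There is a sharp schedule with $n$ tests, blocks of size $\lceil n/2\rceil$, at least $2^{n-\gamma(n)}$ persons, and maximum delay at most $n\gamma(n)$.

*Proof.* **Parameters.** Let $a$ be the least positive integer with $2^a/(2a)\ge n$. Then $2^a<4an$ and $a=O(\log n)$. Put
$$b:=a+2,\qquad k:=\lceil\sqrt b\rceil,\qquad L:=\lceil2^{(b+2)/k}\rceil,\qquad d_0:=kLb.$$
For large $n$ we have $k\ge8$. Also $2^{b+2}\le L^k\le2^{b+2+k}$ and $d_0=2^{O(\sqrt{\log n})}$.

We use the standard fact that $\mathbb F_2[X]$ has at least $2^j/(2j)$ irreducible polynomials of degree $j$. So there are distinct irreducibles $p_1,\dots,p_n$ of degree $a$, and there are at least $2n$ irreducibles of degree $b$. Take $g_1,\dots,g_k$ from Lemma 11, and take distinct irreducibles $Q_1,\dots,Q_n$ of degree $b$ for which its conclusion holds.

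**Blocks.** Greedily choose sets of $\lceil n/2\rceil$ tests such that any two satisfy $|Y\setminus Z|\ge d_0$. Each choice rules out at most $\sum_{i<d_0}n^{2i}\le n^{2d_0}$ sets. We obtain at least
$$\frac{2^n}{(n+1)\,n^{2d_0}}\ge2^{n-(2d_0+1)\log(n+1)}$$
blocks.

**Delays.** Since $a\ne b$, each $P_Y$ is a unit modulo each $Q_t$. For $t\in Y$, choose integers $|e_j(Y,t)|<L$ with
$$P_Y\equiv\prod_{j=1}^kg_j^{e_j(Y,t)}\pmod{Q_t},$$
and set
$$\delta_Y(t):=\sum_{j=1}^k\bigl(e_j(Y,t)+L\bigr)(4L)^{j-1}.$$
The delays are less than $(4L)^k\le2^{a+4+3k}=n\,2^{O(\sqrt{\log n})}$. Both numerical claims therefore hold for a suitable $c_1$.

**Sharpness.** Let $Y\ne Z$ and $d=|Y\setminus Z|\ge d_0$. Suppose that $|I_s(Y,Z)|\ge d$. Each $t\in I_s(Y,Z)$ gives an expansion
$$s=\sum_js_j(4L)^{j-1},\qquad s_j=e_j(Y,t)-e_j(Z,t),\qquad|s_j|<2L.$$
An integer has at most one expansion in base $4L$ with digits in this range. Hence the digits $s_j$ *do not depend on $t$*. Define
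$$H_+:=\prod_{s_j>0}g_j^{s_j},\qquad H_-:=\prod_{s_j<0}g_j^{-s_j}.$$
Both have degree less than $2kLb\le2d$. After cancelling the unit $P_{Y\cap Z}$, we get
$$H_-P_{Y\setminus Z}\equiv H_+P_{Z\setminus Y}\pmod{Q_t}\qquad\text{for all }t\in I_s(Y,Z).$$
Both sides have degree less than $(a+2)d=bd$. The moduli are pairwise coprime and have total degree at least $bd$. So the two sides are equal in $\mathbb F_2[X]$.

By unique factorization, each of the $d$ irreducibles $p_u$ with $u\in Y\setminus Z$ divides $H_+$, and hence divides $g_1\cdots g_k$. But this nonzero polynomial has degree less than $kb\le d$, a contradiction. ∎

## VII. Constant Delay and Concatenation

To stop the delay from growing, we use a short schedule many times. As observed in [1, Sec. V-C], a plain product of codes is not a code: when the two patients have equal Ct values, one cannot tell which pieces belong to whom. The remedy there is to add tests with growing delays. We instead append one digit of constant size to every delay, which costs no tests.

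### A. Tagged products

**Lemma 13.** Suppose there is a sharp schedule with $n\ge25$ tests, $W\ge2$ persons, blocks of size at least $n/2$, and maximum delay at most $\Lambda$, where $\Lambda\ge1$. Then for every $r\ge1$ there is an $(rn,W^r,2)$-tropical code within maximum delay $2^{26}\Lambda$.

*Proof.* Let $T=rn$ and $\kappa=2^{24}$. We first choose *tags* in $\{0,\dots,\kappa-1\}^T$ such that the difference of any two takes each value in fewer than $T/8$ coordinates. By a union bound over the value and the set of coordinates, one tag rules out at most a fraction
$$2\kappa\cdot2^T\cdot\kappa^{-T/8}=2^{25-2T}\le2^{-T}$$
of all words. A greedy choice thus yields at least $2^T$ tags. Since the given blocks are distinct, $2^T\ge W^r$.

A new person is a word $Y=(Y_1,\dots,Y_r)$ of old persons, and she receives her own tag $\tau_Y$. Split the tests into $r$ groups of size $n$. In group $i$ she joins the tests of $Y_i$, with delays
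$$\delta_Y(i,t):=2\kappa\,\delta_{Y_i}(t)+\tau_Y(i,t).$$
These are at most $2^{26}\Lambda$. A difference $s$ of two such delays is uniquely $2\kappa s'+s''$ with $|s''|<\kappa$. Here $s'$ is the difference of the old delays and $s''$ is the difference of the tags. We now check the conditions of Lemma 4.

For (a), distinct persons have $Y_i\ne Z_i$ for some $i$, and then $Y_i\not\subseteq Z_i$.

If (b) fails, pick $i$ with $Y_i\ne Z_i$. Then $Y_i\setminus B_i=Z_i\setminus B_i\subseteq I_{s'}(Y_i,Z_i)$. If $B_i\in\{Y_i,Z_i\}$, this violates (a) for the old schedule. Otherwise it violates (b) for the old schedule. Both are impossible by Lemma 9.

For (c), the tags make each of the four sets smaller than $T/8$. So they cannot cover $A$, which has at least $T/2$ tests. ∎

### B. The tradeoff

**Theorem 14** (Two patients, any delay). There are absolute constants $c_2$ and $m_0$ such that, whenever $m:=\min(\ell,\log N)\ge m_0$,
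$$\frac{\log N}{12m}\le T(N,\ell)-\log N\le2^{c_2\sqrt{\log m}}\cdot\frac{\log N}m.$$

*Proof.* **Lower bound.** Let $T=T(N,\ell)$ and $\rho=T-\log N$. The blocks are distinct, so $T\ge\log N\ge m_0$, and we may assume $m_0\ge64$. By (1), $N\le4\cdot2^T/T^{3/2}\le2^T/(2T)$. Hence
$$\rho\ge\log(2T).$$
By (3) and $\log(2-1/q)\le1-1/(2q)$,
$$\rho\ge\frac T{2q}-\log(2T).$$
Adding these gives $\rho\ge T/(4q)\ge(\log N)/(12\ell)$. This settles the case $m=\ell$. The case $m=\log N$ follows from $\rho\ge1$.

**Upper bound.** Write $\gamma=\gamma(m)$, and put
$$n_0:=\Bigl\lfloor\frac m{2^{26}\gamma}\Bigr\rfloor,\qquad r:=\Bigl\lceil\frac{2\log N}{n_0}\Bigr\rceil,\qquad n:=\Bigl\lceil\frac{\log N}r+\gamma\Bigr\rceil.$$
For large $m$ we have $\gamma\le n\le n_0/2+\gamma+1\le n_0$. So $n$ is large enough for Proposition 12, and $\gamma(n)\le\gamma$. The proposition gives a sharp schedule with $W\ge2^{n-\gamma}\ge N^{1/r}$ persons and maximum delay at most $n\gamma$.

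Lemma 13 turns it into a code with at least $N$ persons and maximum delay at most $2^{26}n\gamma\le m\le\ell$. Discard the surplus persons. The number of tests is
$$rn\le\log N+r(\gamma+1).$$
Since $n_0\le\log N$, we have $r\le3(\log N)/n_0$. Thus $r(\gamma+1)=O(\gamma^2(\log N)/m)$, as required. ∎

Letting $N\to\infty$ and using (3) gives the following.

**Corollary 15.** For $\ell\ge m_0$,
$$1-\frac{2^{c_2\sqrt{\log\ell}}}{\ell}\le C(\ell)\le\log\Bigl(2-\frac1{\ell+2}\Bigr).$$
In particular, $1-C(\ell)=\ell^{-1+o(1)}$.

## VIII. Shortlists and Exact Capacity

The converse used only the situation in which one patient masks the other completely. This section shows that, for shortlists, that situation is the worst one as soon as $\ell\ge1$. The reason is the following count.

**Lemma 16.** Let $\ell\ge1$. Fix an integer $\sigma$ and a vector $\mathbf c$. At most $q^{2w}$ ordered pairs $(\delta,\delta')$ of columns, each with exactly $w$ finite entries, satisfy $\min(\delta,\delta'+\sigma)=\mathbf c$ entrywise.

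*Proof.* Give a pair of columns weight $q^{-f}$, where $f$ is its total number of finite entries. The total weight of all solutions, with any number of finite entries, is a product over the tests.

A test with $c_t=\infty$ contributes a factor $1$. A test with finite $c_t$ has at most two solutions with one finite entry. It has at most $2\ell+1$ solutions with two finite entries, because these lie in one row and one column of $\{0,\dots,\ell\}^2$. Its factor is therefore at most
$$\frac2q+\frac{2\ell+1}{q^2}=1-\frac{(q-1)(q-3)}{q^2}\le1.$$
So the total weight is at most $1$, and each pair being counted has weight $q^{-2w}$. ∎

**Theorem 17** (Two patients, few suspects). For every $\ell\ge1$,
$$C_{\rm list}(\ell)=\log\Bigl(2-\frac1{\ell+2}\Bigr).$$

*Proof.* Theorem 7 gives the upper bound. For the lower bound, fix $0<R<\log(2-1/q)$ and let $N=\lceil2^{RT}\rceil$.

**Encoding.** By the binomial theorem, some $w$ satisfies $\binom Tw(1-1/q)^w\ge(2-1/q)^T/(T+1)$. There are $V=\binom Tw(q-1)^w$ columns with exactly $w$ finite entries. Draw $N$ of them independently and uniformly. For some $\varepsilon>0$ and all large $T$,
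$$\eta:=Nq^w/V\le2^{-\varepsilon T}.$$
In particular, $w\ge1$. For an integer $J$, consider two bad events.

1. Outside some set of $w$ tests, the columns of $J$ persons coincide.
2. For some $\sigma\in\{0,\dots,\ell\}$, there are $J$ disjoint ordered pairs $(Y,Z)$ of distinct persons with the same vector $\min(\delta_Y,\delta_Z+\sigma)$.

In the first event there are at most $(2q)^T$ choices of the set and the common pattern, and at most $q^w$ columns fit each choice. Its probability is at most $(2q)^T\eta^J$.

In the second event there are at most $(\ell+1)(2q)^T$ choices of $\sigma$ and the vector. By Lemma 16, its probability is at most $(\ell+1)(2q)^T\eta^{2J}$.

Fix $J>\log(2q)/\varepsilon$. For large $T$, some schedule avoids both events.

**Decoding.** The entirely negative result has an empty shortlist. Fix any other result $\mathbf c$. In an explanation, let $Y$ be a patient with the least Ct value $y$. Then $y\le\min_tc_t\le y+\ell$, so $y$ has at most $\ell+1$ possible values. There are two kinds of explanation.

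In the first kind, the other patient is absent or has Ct value above $y+\ell$. Then the block of $Y$ is $\{t:c_t\le y+\ell\}$, and $\delta_Y(t)=c_t-y$ on it. So $y$ determines her column, and fewer than $J$ persons have that column.

In the second kind, the other patient $Z$ has Ct value $y+\sigma$ with $0\le\sigma\le\ell$. For each $(y,\sigma)$, a maximal family of disjoint such pairs $(Y,Z)$ has fewer than $J$ members. Its fewer than $2J$ persons meet all such pairs.

Hence some set of at most $3q^2J$ persons contains a patient of every explanation. Fix $B$ in this set, and consider an explanation with patients $B$ and $Z$. Outside $B$, the column of $Z$ equals $\mathbf c-x_Z$. This leaves at most $\ell+1$ patterns, and so fewer than $(\ell+1)J$ choices of $Z$.

The shortlist therefore has size at most $3q^3J^2$, which does not depend on $T$. ∎

**Remark 18.** The formula fails at $\ell=0$. Giving both patients Ct value $0$ shows that $\binom N2\le2^T\binom M2$, so $C_{\rm list}(0)\le1/2<\log(3/2)$. At $\ell=1$, $2$, and $7$, the capacities are about $0.737$, $0.807$, and $0.918$.

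## IX. Discussion

### A. Open problems

Corollary 15 determines the exponent of $1-C(\ell)$ but leaves a factor of $2^{O(\sqrt{\log\ell})}$. Is $1-C(\ell)=\Theta(1/\ell)$? Is it even true that $C(\ell)=C_{\rm list}(\ell)$ for large $\ell$? By Theorem 17, any better upper bound on $C(\ell)$ must distinguish unique decoding from decoding with a bounded list.

By Theorem 10, the least delay that comes within $O(1)$ tests of the optimum lies between $\Omega(\log N)$ and $O(\log^2N)$. We do not know its order. We also do not know the analogue of Theorem 14 for three or more patients.

### B. Scope of the constructions

The upper bound in Theorem 14 is asymptotic. Its constants, such as $2^{26}$, are not optimized and are far beyond a $40$-cycle run. Theorems 7 and 17, in contrast, apply to every $\ell\ge1$. The codes of Theorems 14 and 17 come from greedy and random choices, and we make no claim about fast decoding.

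## Appendix: Random Generators (Proof of Lemma 11)

Choose $g_1,\dots,g_k$ independently and uniformly among the nonzero polynomials of degree less than $b$. Fix an irreducible $Q$ of degree $b$. The $g_j$ are then independent uniform elements of the unit group $\Gamma$ modulo $Q$, which is cyclic of odd order $2^b-1$.

Put $F(z):=\bigl|L^{-1}\sum_{e=0}^{L-1}z^e\bigr|^2$. For $v\in\Gamma$, count the pairs $\mathbf e,\mathbf e'\in\{0,\dots,L-1\}^k$ with $\prod_jg_j^{e_j-e'_j}=v$. By orthogonality of the characters $\chi$ of $\Gamma$, their number is
$$\frac{L^{2k}}{|\Gamma|}\sum_\chi\overline{\chi(v)}\prod_jF(\chi(g_j))\ge\frac{L^{2k}}{|\Gamma|}(1-\Xi),
\qquad\Xi:=\sum_{\chi\ne1}\prod_jF(\chi(g_j)).$$
So every unit has the required form whenever $\Xi<1$.

Let $\chi\ne1$ have order $h$. Then $h\ge3$, since $|\Gamma|$ is odd. The value $\chi(g_j)$ is a uniform $h$th root of unity. Hence $\mathbb EF(\chi(g_j))$ is the probability that two independent uniform elements of $\{0,\dots,L-1\}$ are congruent modulo $h$. This is at most
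$$\lceil L/h\rceil/L\le\max(1/L,\,2/h).$$
A cyclic group has at most $h$ characters of order $h$. By independence and $k\ge8$,
$$\mathbb E\,\Xi\le\frac{2^b}{L^k}+\sum_{h\ge3}h\Bigl(\frac2h\Bigr)^8
\le\frac14+256\Bigl(3^{-7}+\int_3^\infty u^{-7}\,du\Bigr)<\frac12.$$
By Markov's inequality, $\Xi<1$ with probability more than $1/2$. Averaging over $Q$, some choice of $g_1,\dots,g_k$ works for at least half of the moduli. ∎
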